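# The Cost of Contraction in Distributed Estimation over Sensor Networks with Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ sensors with maximum degree $D$ tracks a scalar signal that moves by at most $\Delta$ per step, from measurements with noise variance $\sigma^2\ge(D+1)\Delta^2$. Each node keeps one number and updates it linearly. Packets are lost independently on each directed link with probability $q\le1/2$. Fischione, Speranzon, Johansson and Sangiovanni-Vincentelli ensure stability by requiring the update matrix to be a Euclidean contraction for every loss pattern. We study the cost of this requirement when the weights do not depend on the measured values and each node sees only its own current losses.

If the weights depend only on time and on the current receptions, the worst-node mean square error is at least of order
$$
\frac{\sigma\Delta}{\sqrt D}+\Big(\frac{\sigma^2\Delta}{N_{\rm eff}}\Big)^{2/3},\qquad N_{\rm eff}=\min\Big\{N,\ \frac{D}{q+\sqrt{q/D}}\Big\},
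$$
on every network. This order is attained on regular expanders and three-dimensional tori. If the weights may use the entire loss history, then for fixed $q>0$ the effective number of sensors is still at most $D$ times a logarithm. On the same expanders and tori, a filter that contracts in the maximum norm instead achieves $N_{\rm eff}=N$.

## 1 Introduction

A wireless sensor network can follow a physical quantity more accurately than any one of its sensors. A single sensor with noise variance $\sigma^2$ tracks a slow signal with increments at most $\Delta$ with mean square error of order $(\sigma^2\Delta)^{2/3}$. A fusion center that reads $N$ sensors achieves order $(\sigma^2\Delta/N)^{2/3}$. A distributed filter tries to approach the second value using only lossy links between neighbors.

Fischione, Speranzon, Johansson and Sangiovanni-Vincentelli [1] study filters of the form
$$
x(t)=K(t)x(t-1)+H(t)u(t),
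$$
where each node chooses its rows of $K(t)$ and $H(t)$ after seeing which packets have reached it. Their design has two stages. First, they require the spectral norm of $K(t)$ to be below one for every realization of the losses. Second, they enforce this through thresholds on the norms of the rows, and minimize the local variance subject to the thresholds. Their bound on the variance [1, Proposition 5.4] is that of a plain average of the received measurements, multiplied by a factor between $1/2$ and $1$.

In this paper we ask how far any replacement of the second stage can go. We show that the first stage already limits the number of sensors that can be pooled. All our lower bounds assume independent losses on directed links, with each node seeing only its own current losses. The first two results concern weights that do not depend on the measured values.

1. For weights that depend on time and on the current receptions, we prove the lower bound displayed in the abstract, with an absolute constant (Theorem 4.1). It is attained on regular expanders and three-dimensional tori (Theorem 5.1). At bounded degree, only order $q^{-1/2}$ sensors can be pooled, however large the network is.
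2. For weights that also use all past losses in the network, we prove a bound with the same power $\Delta^{2/3}$ and no dependence on $N$. It loses a logarithm and has a weaker dependence on $q$ (Theorem 4.3).
3. On the same expanders and tori, a filter that contracts in the maximum norm for every loss pattern pools all $N$ sensors (Theorem 5.1).
4. On three-dimensional tori, the fixed thresholds of [1] leave an error of order $\sigma^2$ even for a constant signal (Proposition 5.4).

The lower bounds for lossy links rest on one observation. A receiver cannot distinguish independent link failures from the silence of a random set of transmitters. The second kind of pattern is very unlikely, but $K(t)$ must contract on it. This forces a network that relies on exchanged estimates to put a comparable weight on fresh, noisy measurements.

### 1.1 Related Work

The filter of [1] extends the loss-free design of [2] and was developed further in [3, 4]. These papers give designs and upper bounds. We know of no earlier lower bound on the tracking error over all weights that satisfy their stability condition. Khan and Jadbabaie [5] also impose a spectral norm condition, and ask which unstable dynamics can then be tracked with bounded error.

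The closest negative result is due to Olshevsky and Tsitsiklis [6], who show that a class of convergent consensus iterations has no common quadratic Lyapunov function. Here we fix the Euclidean Lyapunov function, optimize over the weights, and measure the loss of accuracy. Other limitations are known for averaging with one number per node [7] and for local feedback on lattices [8]. Those come from the geometry of the graph, whereas ours hold on expanders too.

On the positive side, consensus plus innovations estimators of a constant parameter can match centralized performance despite link failures [9]. Fagnani and Zampieri [10] and Frasca and Hendrickx [11] analyze consensus under packet losses. Our maximum-norm filter combines a constant innovation gain with a compensation rule from [10], and we claim no novelty for it. Its analysis uses a second-moment recursion of the kind found in [12]. We also use the Gaussian rounding argument of Rietz [13] and Nesterov [14].

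Section 2 defines the classes of filters. Section 3 decomposes the error and proves a bound that holds even without losses. Section 4 contains the lower bounds for lossy links. Section 5 gives the constructions and the comparison with [1], and Section 6 concludes.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The all-ones vector is $\mathbf 1$, and $A_i$ is row $i$ of a matrix $A$. The symbol $\preceq$ denotes the semidefinite order, and $L^\dagger$ is the pseudo-inverse of $L$. We set $\operatorname{sgn}0=1$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

## 2 Problem Formulation

The network is a connected undirected graph with $N\ge2$ nodes and maximum degree $D$. Put $n=D+1$. At time $t=0,1,\dots$, node $i$ measures $u_i(t)=d(t)+v_i(t)$. The noises are independent $\mathcal N(0,\sigma^2)$ variables. The signal is deterministic and unknown, with $|d(t)-d(t-1)|\le\Delta$.

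For each ordered pair of neighbors, let $\phi_{ij}(t)$ be $1$ if $i$ receives the packet of $j$ at time $t$, and $0$ otherwise. These variables are independent of each other and of the noise. Each equals $0$ with probability $q\in[0,1)$, and we put $p=1-q$. We set $\phi_{ii}=1$, and $\phi_{ij}=0$ for distinct non-neighbors.

As in [1], a *filter* is a recursion
$$
x(t)=K(t)x(t-1)+H(t)u(t),\qquad x(0)=u(0),\qquad (K(t)+H(t))\mathbf 1=\mathbf 1, \tag{2.1}
$$
in which $K_{ij}(t)=H_{ij}(t)=0$ whenever $\phi_{ij}(t)=0$. The weights may have either sign. They may be designed with full knowledge of the graph and of $q,\sigma,\Delta$.

Let $\mathcal F_t$ be generated by all losses up to time $t$ and by an independent random seed. We call a filter

- *adaptive* if $K_i(t)$ and $H_i(t)$ are determined by $t$, $\mathcal F_{t-1}$ and the current receptions $\phi_i(t)$ of node $i$;
- *scheduled* if they are determined by $t$ and $\phi_i(t)$ alone;
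- *contractive* if $\|K(t)\|\le1$ for every $t$, every past and every current loss pattern.

The rules may differ from node to node, and every scheduled filter is adaptive. The hypothesis of [1, Proposition 3.1] is that $\|K(t)\|\le\gamma_{\max}<1$ for every realization, which implies contractivity.

With $e(t)=x(t)-d(t)\mathbf 1$, the average and worst-node errors are
$$
R_{\rm av}=\limsup_{t\to\infty}\,\sup_d\,\frac1N\,\mathbb E\|e(t)\|^2,\qquad
R_{\max}=\limsup_{t\to\infty}\,\sup_d\,\max_i\,\mathbb E\,e_i(t)^2 .
$$
We measure them in units of $\sigma^2/n$, the variance of the average of $n$ measurements. The results involve two parameters,
$$
\delta=\frac{\Delta\sqrt n}{\sigma},\qquad \theta=q+\sqrt{\frac{pq}{D}} .
$$
We assume throughout that the signal is slow, in the sense that $0<\delta\le1$. Note that $\theta\le1$ when $q\le1/2$.

## 3 Contractive Filters

### 3.1 Estimation Error

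Consider an adaptive filter. By (2.1), $e(t)=b(t)+w(t)$, where $b(0)=0$, $w(0)=v(0)$ and
$$
b(t)=K(t)\big(b(t-1)-(d(t)-d(t-1))\mathbf 1\big),\qquad w(t)=K(t)w(t-1)+H(t)v(t). \tag{3.1}
$$
The lag $b(t)$ is $\mathcal F_t$-measurable, and $w(t)$ is centered given $\mathcal F_t$. Hence $\mathbb Ee_i^2=\mathbb Eb_i^2+\mathbb Ew_i^2$.

Let $m(t)=H(t)\mathbf 1=\mathbf 1-K(t)\mathbf 1$ be the vector of total weights on fresh measurements. A row has at most $n$ nonzero entries, so
$$
\|H_i(t)\|^2\ge m_i(t)^2/n. \tag{3.2}
$$

In the lower bounds we may assume that $r^2:=R_{\rm av}$ is finite. Unless stated otherwise, we use the ramp $d(t)=-\Delta t$, for which $b(t)=K(t)(b(t-1)+\Delta\mathbf 1)$.

To average over time, fix a Banach limit $\operatorname{LIM}$. This is a positive, shift-invariant linear functional on bounded sequences that lies between $\liminf$ and $\limsup$. When $\mathbb EX(t)$ is bounded for large $t$, put
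$$
\langle X\rangle=\operatorname{LIM}_t\ \mathbb EX(t)/N .
$$
This average satisfies the Cauchy–Schwarz inequality and vanishes on differences $X(t)-X(t-1)$. Define $\eta=\langle\|m\|^2\rangle^{1/2}$. Since $\mathbb E\|w(t)\|^2\ge\sigma^2\mathbb E\|H(t)\|_F^2$, we have
$$
\langle\|b\|^2\rangle+\langle\|w\|^2\rangle\le r^2,\qquad \sigma^2\eta^2/n\le r^2. \tag{3.3}
$$

### 3.2 Lag and Measurement Weights

Small measurement weights cause a large lag. This remains true for signed and time-varying weights.

**Proposition 3.1.** *For every contractive adaptive filter, either $r^2\ge\sigma^2/(16n)$ or $\eta r\ge\Delta/12$. In particular,*
$$
R_{\rm av}\ge\frac{\sigma^2}{n}\cdot\frac{\delta}{16}.
$$

*Proof.* Let $h=2r+\Delta$ and $y(t)=b(t)-h\mathbf 1$. Then $K(t)(y(t-1)+\Delta\mathbf 1)=y(t)+h\,m(t)$, so contractivity gives
$$
\|y(t)\|^2+2h\,m(t)^Ty(t)\le\|y(t-1)\|^2+2\Delta\mathbf 1^Ty(t-1)+N\Delta^2 .
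$$
Averaging yields $2h\langle m^Ty\rangle\le2\Delta(r-h)+\Delta^2=-\Delta h$. By Cauchy–Schwarz,
$$
\Delta\le2\eta(r+h)=2\eta(3r+\Delta).
$$
If $\eta\ge1/4$, then (3.3) gives $r^2\ge\sigma^2/(16n)$. Otherwise $\eta r\ge\Delta/12$, and (3.3) gives $r^2\ge\sigma\Delta/(12\sqrt n)=\sigma^2\delta/(12n)$. ∎

## 4 Lower Bounds under Packet Losses

A *local contraction* is a map $\phi\mapsto K(\phi)$ such that row $i$ depends only on $\phi_i$, $K_{ij}=0$ when $\phi_{ij}=0$, and $\|K(\phi)\|\le1$ for every pattern $\phi$. Given $\mathcal F_{t-1}$, the matrix $K(t)$ of a contractive adaptive filter is a local contraction. For such a map we write $A=I-K$ and $m=A\mathbf 1$. For every vector $x$ and every pattern, $x^TAx\ge0$.

### 4.1 Scheduled Weights

**Theorem 4.1.** *Let $0\le q\le1/2$ and $0<\delta\le1$. On every network, every contractive scheduled filter satisfies*
$$
R_{\max}\ge c\,\frac{\sigma^2}{n}\Big[\delta+\Big(\big(\theta+\tfrac nN\big)\delta\Big)^{2/3}\Big].
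$$

The proof needs a lemma that bounds the rate at which a local contraction can remove noise.

**Lemma 4.2.** *Let $0<q\le1/2$ and let $K$ be a local contraction. If $P\succeq0$ and $P_{ii}\le\bar v$ for all $i$, then*
$$
\operatorname{tr}\big((\mathbb EA)P\big)\le\frac{51\,\bar v}{\theta}\,\big(N\,\mathbb E\|m\|^2\big)^{1/2}.
$$

*Proof.* Put $Z=(N\,\mathbb E\|m\|^2)^{1/2}$. Let $\mathbb E_\theta$ denote expectation when the loss probability is $\theta$ instead of $q$. The likelihood ratio of $\phi_i$ between these two laws has second moment
$$
\Big(1+\frac{(\theta-q)^2}{pq}\Big)^{\deg i}\le\Big(1+\frac1D\Big)^D<3 .
$$
Therefore, by Cauchy–Schwarz,
$$
M:=\mathbb E\,\mathbf 1^Tm\le Z,\qquad M':=\mathbb E_\theta\mathbf 1^Tm\le\sqrt3\,Z. \tag{4.1}
$$

Fix a set $U$ of nodes and a real number $s$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with mean $\theta$. We build a loss pattern as follows. A node in $U$ has losses with the true law, independently of $\xi$. A node outside $U$ loses the packet of a neighbor $j$ exactly when $\xi_j=1$. Take $x_j=1$ for $j\in U$ and $x_j=1+s\xi_j$ for $j\notin U$.

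For $i\in U$ we have
$$
x_i(Ax)_i=m_i-s\sum_{j\notin U}K_{ij}\xi_j .
$$
For $i\notin U$ we have $K_{ij}\xi_j=0$ for all $j\ne i$, and so
$$
x_i(Ax)_i=(1+s\xi_i)m_i+s(1+s)\xi_iA_{ii}.
$$
In the second case, row $i$ is independent of $\xi_i$ and has the law given by loss probability $\theta$. Put $F(U)=\sum_{i\in U,\,j\notin U}\mathbb EK_{ij}$. Taking expectations in $x^TAx\ge0$ gives
$$
s\theta F(U)\le\sum_{i\in U}\mathbb Em_i+\sum_{i\notin U}\big[(1+s\theta)\mathbb E_\theta m_i+s(1+s)\theta\,\mathbb E_\theta A_{ii}\big]. \tag{4.2}
$$

With $U=\emptyset$ and $s=-1/2$, this says $\theta\,\mathbb E_\theta\operatorname{tr}A\le(4-2\theta)M'$. Now take $s=1/2$ and add (4.2) for a set $U$ and for its complement:
$$
\tfrac\theta2\big(F(U)+F(U^c)\big)\le M+(1+\tfrac\theta2)M'+\tfrac34(4-2\theta)M'=M+(4-\theta)M'.
$$
Let $z$ equal $1$ on $U$ and $-1$ elsewhere. By (4.1),
$$
z^T(\mathbb EA)z=M+2F(U)+2F(U^c)\le\frac{(4+16\sqrt3)Z}{\theta}\le\frac{32Z}{\theta}. \tag{4.3}
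$$

We pass from sign vectors to $P$ as in [13, 14]. The symmetric part of $\mathbb EA$ is positive semidefinite, so we may increase the diagonal entries of $P$ to $\bar v$, and we may assume $\bar v>0$. Let $z$ be the sign vector of a centered Gaussian vector with covariance $P/\bar v$. Then $\mathbb Ezz^T=\frac2\pi\arcsin[P/\bar v]$, with the arcsine taken entrywise. Its power series has nonnegative coefficients, so the Schur product theorem gives $\mathbb Ezz^T\succeq\frac2\pi P/\bar v$. Averaging (4.3) over $z$ and using $16\pi<51$ completes the proof. ∎

*Proof of Theorem 4.1.* It suffices to bound $nR_{\max}/\sigma^2$ below by a constant multiple of each of $\delta$, $(\theta\delta)^{2/3}$ and $(n\delta/N)^{2/3}$. The first bound is Proposition 3.1.

For the second, we may assume $q>0$ and, by Proposition 3.1, $\eta r\ge\Delta/12$. Let $P(t)=\mathbb Ew(t)w(t)^T$. Since the filter is scheduled, $K(t)$ is independent of $w(t-1)$. From $\|Kw\|^2\ge\|w\|^2-2w^TAw$ and (3.2) we obtain
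$$
\operatorname{tr}P(t)\ge\operatorname{tr}P(t-1)-2\operatorname{tr}\big((\mathbb EA(t))P(t-1)\big)+\frac{\sigma^2}{n}\mathbb E\|m(t)\|^2 .
$$
Also $\limsup_t\max_iP_{ii}(t)\le R_{\max}$. Applying Lemma 4.2 and averaging gives $\sigma^2\eta^2/n\le102R_{\max}\eta/\theta$. Since $r\le R_{\max}^{1/2}$,
$$
R_{\max}^{3/2}\ge\frac{\sigma^2\theta\,\eta r}{102\,n}\ge\frac{\sigma^2\theta\Delta}{1224\,n}=\Big(\frac{\sigma^2}{n}\Big)^{3/2}\frac{\theta\delta}{1224}.
$$

The third bound is the classical one for a fusion center. If $N\Delta^2>\sigma^2$, then $n/N<\delta^2$ and it follows from the first. Otherwise let $T=\lceil(\sigma^2/(N\Delta^2))^{1/3}\rceil$, fix $t\ge T$, and take $d(s)=\Delta\max\{0,s-t+T\}$. Let $f$ list the means of all measurements up to time $t$, so that $\|f\|^2\le N\Delta^2T^3\le8\sigma^2$.

Given the losses, $x_i(t)$ is a linear form in these measurements, with some coefficient vector $g$. By Cauchy–Schwarz, its conditional mean square error is
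$$
\sigma^2\|g\|^2+(g^Tf-\Delta T)^2\ge\frac{\Delta^2T^2}{1+\|f\|^2/\sigma^2}\ge\frac19\Big(\frac{\sigma^2\Delta}{N}\Big)^{2/3}=\frac{\sigma^2}{9n}\Big(\frac{n\delta}{N}\Big)^{2/3}.\qquad∎
$$

### 4.2 Adaptive Weights

An adaptive filter can direct its effort to the nodes that past losses have left with a large variance. The preceding proof then fails, because $K(t)$ and $w(t-1)$ are dependent. The next theorem shows that the power $2/3$ survives, even for the average error.

**Theorem 4.3.** *Let $0<q<1$ and $0<\delta\le1$. On every network, every contractive adaptive filter satisfies*
$$
R_{\rm av}\ge c\,\frac{\sigma^2}{n}\Big[\delta+\Big(\frac{q^4\delta}{1+\ln(1/\delta)}\Big)^{2/3}\Big].
$$

We prove it through three lemmas. For a local contraction, define
$$
\lambda_i=1-\mathbb EK_{ii}^2,\qquad \|g\|_\lambda^2=\sum_i\lambda_ig_i^2,\qquad Q(z)=\|z\|^2-\mathbb E\|Kz\|^2 .
$$
Both quadratic forms are nonnegative.

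**Lemma 4.4.** *Let $0<q<1$. Every local contraction has the following properties.*

(i) *For all $z$, $\ \|z\|_\lambda^2\le(4/q)\,Q(z)$.*

(ii) *Both $\sum_i\lambda_i$ and $\sum_i\Pr(K_{ii}<0)$ are at most $(8/q)\,\mathbb E\mathbf 1^Tm$.*

(iii) *If all diagonal entries are nonnegative for every pattern, then for all $g$ and $z$,*
$$
|g^T(\mathbb EA)z|\le11\,q^{-1/2}\|g\|_\lambda\,Q(z)^{1/2}.
$$

*Proof.* Write $K=G+B$, where $G$ is the diagonal part. Let $\xi_j$ be independent Bernoulli variables with mean $q$. Let every node lose the packet of a neighbor $j$ exactly when $\xi_j=1$. Then row $i$ has its true law and is independent of $\xi_i$.

Put $x_j=z_j+g_j(1-\xi_j/q)$, which has mean $z_j$ and variance $(p/q)g_j^2$. Since $B_{ij}\xi_j=0$,
$$
(Kx)_i=(Kz+Bg)_i+K_{ii}(x_i-z_i).
$$
Taking expectations in $\|Kx\|^2\le\|x\|^2$ gives
$$
2\,\mathbb E(Bg)^TKz+\mathbb E\|Bg\|^2\le Q(z)+\frac pq\|g\|_\lambda^2. \tag{4.4}
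$$
Each expectation here is a sum over rows, so (4.4) also holds under the true law of the losses.

(i) Since $Gz=Kz-Bz$, we have $2\mathbb E(Bz)^TKz=\|z\|_\lambda^2-Q(z)+\mathbb E\|Bz\|^2$. With $g=sz$, inequality (4.4) becomes
$$
\Big(s-\frac pqs^2\Big)\|z\|_\lambda^2+s(1+s)\,\mathbb E\|Bz\|^2\le(1+s)Q(z).
$$
For $s=q/2$ the first coefficient is $q(1+q)/4\ge(1+s)q/4$. Hence
$$
\|z\|_\lambda^2+2\,\mathbb E\|Bz\|^2\le\frac4q\,Q(z). \tag{4.5}
$$

(ii) We have $Q(\mathbf 1)=2\mathbb E\mathbf 1^Tm-\mathbb E\|m\|^2$, so (i) bounds $\sum_i\lambda_i$. If $K_{ii}<0$, then
$$
1\le(1-K_{ii})^2=(m_i+(B\mathbf 1)_i)^2\le2m_i^2+2(B\mathbf 1)_i^2 .
$$
By (4.5), the expected number of such $i$ is at most $2\mathbb E\|m\|^2+(4/q)Q(\mathbf 1)\le(8/q)\mathbb E\mathbf 1^Tm$.

(iii) Setting $z=0$ in (4.4), and separately optimizing (4.4) over real multiples of $g$, gives
$$
\mathbb E\|Bg\|^2\le\frac pq\|g\|_\lambda^2,\qquad |\mathbb E(Bg)^TKz|\le q^{-1/2}\|g\|_\lambda Q(z)^{1/2}.
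$$
For $k\in[0,1]$, both $(1-k)^2$ and $k(1-k)$ are at most $1-k^2$. Thus $\mathbb E\|(I-G)g\|^2\le\|g\|_\lambda^2$. Splitting $Kz=Gz+Bz$ and using (4.5), we also get
$$
|\mathbb E((I-G)g)^TKz|\le\|g\|_\lambda\big(\|z\|_\lambda+(\mathbb E\|Bz\|^2)^{1/2}\big)\le\sqrt{6/q}\,\|g\|_\lambda Q(z)^{1/2}.
$$
Since $A=(I-G)-B$, it follows that
$$
\mathbb E\|Ag\|^2\le\frac2q\|g\|_\lambda^2,\qquad |\mathbb E(Ag)^TKz|\le\frac72\,q^{-1/2}\|g\|_\lambda Q(z)^{1/2}. \tag{4.6}
$$
Insert these bounds in $Q(g)=\mathbb E\|Ag\|^2+2\mathbb E(Ag)^TKg$. Solving the resulting quadratic inequality gives $Q(g)^{1/2}\le\frac{15}2q^{-1/2}\|g\|_\lambda$. Finally,
$$
g^T(\mathbb EA)z=\big[g^Tz-\mathbb E(Kg)^TKz\big]-\mathbb E(Ag)^TKz .
$$
The bracket is the bilinear form of $Q$, so its absolute value is at most $Q(g)^{1/2}Q(z)^{1/2}$. Together with (4.6), this proves (iii). ∎

Return now to a contractive adaptive filter. Let $\lambda(t)$ and $Q_t$ be the quantities above for $K(t)$, conditionally on $\mathcal F_{t-1}$. Put $\omega=\langle\mathbf 1^Tm\rangle$, which is nonnegative by (ii).

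Negative diagonal weights can be removed by a change of signs. For $t\ge s$, let $J_s(t)$ be the diagonal matrix with entries $\prod_{k=s+1}^t\operatorname{sgn}K_{ii}(k)$, so that $J_s(s)=I$. For $t>s$ and given $\mathcal F_{t-1}$, the matrix $J_s(t)K(t)J_s(t-1)$ is a local contraction with nonnegative diagonal and the same $\lambda(t)$. Apply (iii) to this matrix and the vector $J_s(t-1)z$. For all $\mathcal F_{t-1}$-measurable $g$ and $z$, we get
$$
\Big|\mathbb E\big[g^TJ_s(t-1)z-g^TJ_s(t)K(t)z\,\big|\,\mathcal F_{t-1}\big]\Big|\le11\,q^{-1/2}\|g\|_{\lambda(t)}Q_t(z)^{1/2}. \tag{4.7}
$$

**Lemma 4.5.** *If $T=\lceil8r/\Delta\rceil$, then $\omega\ge q^2/(176^2\,T)$.*

*Proof.* Here $T\ge1$, since $r>0$ by Proposition 3.1. We may assume $\omega\le q/(32T)$. Put $z(t)=b(t-1)+\Delta\mathbf 1$, so that $K(t)z(t)=b(t)$. Then
$$
\langle Q_t(z(t))\rangle=2\Delta\langle\mathbf 1^Tb\rangle+\Delta^2\le2\Delta r+\Delta^2\le2\Delta^2T .
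$$
We have the telescoping identity
$$
\sum_{t=s+1}^{s+T}\mathbf 1^T\big(J_s(t-1)z(t)-J_s(t)b(t)\big)=\mathbf 1^Tb(s)-\mathbf 1^TJ_s(s+T)b(s+T)+\Delta\sum_{t=s}^{s+T-1}\operatorname{tr}J_s(t).
$$
Apply $\langle\cdot\rangle$ in the variable $s$. By (4.7), Lemma 4.4(ii) and Cauchy–Schwarz, the left side is at most
$$
11\,T q^{-1/2}(8\omega/q)^{1/2}(2\Delta^2T)^{1/2}=44\,\Delta T\sqrt{\omega T}/q .
$$
Each negative diagonal weight changes $\operatorname{tr}J_s$ by at most $2$. By Lemma 4.4(ii), each trace on the right therefore has average at least $1-16T\omega/q\ge1/2$. So the right side is at least $\Delta T/2-2r\ge\Delta T/4$. Comparing the two sides proves the lemma. ∎

The last lemma follows each injected noise sample for $T$ steps.

**Lemma 4.6.** *For every integer $T\ge1$,*
$$
r^2\ge\frac{\sigma^2}{n}\cdot\frac{\omega^2}{1/T+968\,q^{-2}\omega(1+\ln T)} .
$$

*Proof.* Fix $s\ge1$, write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$, and set
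$$
V_i(s)=\frac1T+\frac{121}{q}\sum_{\tau=1}^T\frac{\mathbb E_s\lambda_i(s+\tau)}{\tau}.
$$
Let $y(0)$ be a column of $H(s)$. Put $y(\tau)=K(s+\tau)y(\tau-1)$, $Y_\tau=\mathbb E_s\|y(\tau)\|^2$ and $g_i=y_i(0)/V_i(s)$. The vector $g$ is $\mathcal F_s$-measurable, and $\mathbb E_sQ_{s+\tau}(y(\tau-1))=Y_{\tau-1}-Y_\tau$.

Telescope $g^TJ_s(s+\tau)y(\tau)$ over $\tau$, and use (4.7) and Cauchy–Schwarz:
$$
\begin{aligned}
g^Ty(0)&\le\|g\|\,Y_T^{1/2}+\frac{11}{\sqrt q}\sum_{\tau=1}^T\big(\mathbb E_s\|g\|^2_{\lambda(s+\tau)}\big)^{1/2}(Y_{\tau-1}-Y_\tau)^{1/2}\\
&\le\Big(\sum_iV_i(s)g_i^2\Big)^{1/2}\Big(TY_T+\sum_{\tau=1}^T\tau(Y_{\tau-1}-Y_\tau)\Big)^{1/2}.
\end{aligned}
$$
In the last line, the first parenthesis equals $g^Ty(0)$ and the second equals $\sum_{\tau<T}Y_\tau$. Hence $\sum_iy_i(0)^2/V_i(s)\le\sum_{\tau<T}Y_\tau$. Summing over the columns and using (3.2),
$$
\frac1n\sum_i\frac{m_i(s)^2}{V_i(s)}\le\sum_{\tau=0}^{T-1}\mathbb E_s\|K(s+\tau)\cdots K(s+1)H(s)\|_F^2 .
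$$
On the other hand, the noises are independent of each other and of the weights. So for $t\ge T$, (3.1) gives
$$
\mathbb E\|w(t)\|^2\ge\sigma^2\sum_{\tau=0}^{T-1}\mathbb E\|K(t)\cdots K(t-\tau+1)H(t-\tau)\|_F^2 .
$$
By shift invariance, (3.3) and Cauchy–Schwarz,
$$
r^2\ge\frac{\sigma^2}{n}\Big\langle\sum_i\frac{m_i^2}{V_i}\Big\rangle\ge\frac{\sigma^2}{n}\cdot\frac{\omega^2}{\langle\sum_iV_i\rangle}.
$$
Lemma 4.4(ii) bounds $\langle\sum_iV_i\rangle$ by $1/T+968q^{-2}\omega(1+\ln T)$. ∎

*Proof of Theorem 4.3.* Let $X=nr^2/\sigma^2$. Proposition 3.1 gives $X\ge\delta/16$, which accounts for the first term. For the second we may assume $X\le1$. Take $T=\lceil8r/\Delta\rceil=\lceil8\sqrt X/\delta\rceil$. Since $\sqrt X\ge\delta/4$, we have $T\le12\sqrt X/\delta\le12/\delta$.

Lemma 4.5 gives $1/T\le C\omega/q^2$. Lemma 4.6, followed by Lemma 4.5 once more, then yields
$$
X\ge\frac{c\,q^2\omega}{1+\ln T}\ge\frac{c\,q^4}{T(1+\ln T)}\ge\frac{c\,q^4\delta}{\sqrt X\,(1+\ln(1/\delta))}.\qquad∎
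$$

## 5 Performance Analysis

### 5.1 Filters That Attain the Bounds

Suppose that the graph is $D$-regular. Let $W$ be its adjacency matrix divided by $D$, and put
$$
L=I-W,\qquad \rho=\max\Big\{1,\ \max_i\big[L^\dagger(I+DW^2)\big]_{ii}\Big\}.
$$
If the nonzero eigenvalues of $L$ are at least $\beta$, then $\rho\le2/\beta$, because $[W^2]_{ii}=1/D$. So $\rho$ is bounded on expanders of any degree. It is also bounded on the tori $\mathbb Z_k^3$, where $\rho\le\max\{1,7L^\dagger_{ii}\}$ and the Fourier expansion gives
$$
L^\dagger_{ii}\le Ck^{-3}\sum_{j\in\mathbb Z^3,\ 0<\|j\|_\infty\le k/2}\frac{k^2}{\|j\|^2}\le C .
$$

Let $\ell_i$ be the number of packets that node $i$ loses in the current step. For parameters $a,\mu>0$, consider the time-invariant scheduled weights
$$
K_{ij}=\frac{a\,\phi_{ij}}{D}\ \ (j\ne i),\qquad K_{ii}=1-m_i-a\,\frac{D-\ell_i}{D},\qquad H_{ij}=\frac{m_i\,\phi_{ij}}{n-\ell_i}.
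$$
We compare two choices of $m_i$.

- Filter $F_1$ has $m_i=\mu+a\ell_i/D$. It moves the weight of a lost estimate to the fresh measurements.
- Filter $F_2$ has $m_i=\mu$. It moves that weight to the node's own previous estimate, as in [10].

**Theorem 5.1.** *Let the graph be regular, $0\le q\le1/2$ and $0<\delta\le1$. For each filter, the parameters can be chosen so that the following hold.*

(i) *$F_1$ satisfies $\|K(t)\|\le1-\mu<1$ for every loss pattern, and*
$$
R_{\max}\le C\rho^2\,\frac{\sigma^2}{n}\Big[\delta+\Big(\big(\theta+\tfrac nN\big)\delta\Big)^{2/3}\Big].
$$

(ii) *$F_2$ contracts by the factor $1-\mu$ in the maximum norm for every loss pattern, and*
$$
R_{\max}\le C\rho^2\,\frac{\sigma^2}{n}\Big[\delta+\Big(\tfrac nN\,\delta\Big)^{2/3}\Big].
$$

*Proof.* Let $0<\mu\le1/4$, to be fixed at the end. With the convention $\mu/0=\infty$, take
$$
a=\min\Big\{\frac1{8\rho},\frac\mu\theta\Big\}\ \text{ for }F_1,\qquad a=\frac{\min\{1,N\mu\}}{8\rho}\ \text{ for }F_2 .
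$$

*Stability and lag.* In both filters, $K$ and $H$ are nonnegative and the row sums of $K$ are at most $1-\mu$. By (3.1), $|b_i(t)|\le\Delta/\mu$ for every admissible signal. In $F_1$ we have $K_{ii}=1-\mu-a$, so the column sums are also at most $1-\mu$. The Schur test then gives $\|K\|\le1-\mu$.

*Injected noise.* Let $\nu=\mathbb E\|H_i\|^2=\mathbb E[m_i^2/(n-\ell_i)]$, and let $\ell'$ be binomial with parameters $n$ and $q$. For $0\le k\le D$,
$$
\frac{\Pr(\ell_i=k)}{n-k}=\frac{\Pr(\ell'=k)}{np}.
$$
Moreover, $(\mathbb E\ell'^2)^{1/2}\le nq+\sqrt{npq}\le2D\theta$. So $\nu\le(\mu+2a\theta)^2/(np)$ for $F_1$, and $\nu\le\mu^2/(np)$ for $F_2$. In both cases $\nu\le18\mu^2/n$.

*Mean weights.* Put $\bar m=\mathbb Em_i\in[\mu,2\mu]$. Then $\bar K:=\mathbb EK=(1-\bar m)I-apL\succeq0$, and hence
$$
\Gamma:=\sum_{k\ge0}\bar K^{2k}\preceq(I-\bar K)^{-1}\preceq\frac{\mathbf 1\mathbf 1^T}{N\bar m}+\frac2aL^\dagger .
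$$
By symmetry, $\bar H:=\mathbb EH=\alpha I+\alpha'W$, where $\alpha+\alpha'=\bar m$ and $\alpha^2+\alpha'^2/D=\|\bar H_i\|^2\le\nu$. Cauchy–Schwarz on each eigenvalue gives $\bar H^2\preceq\nu(I+DW^2)$. All these matrices commute, so
$$
\Gamma_{ii}\le\gamma:=\frac1{N\mu}+\frac{2\rho}a,\qquad [\Gamma\bar H^2]_{ii}\le\frac{2\mu}N+\frac{2\rho\nu}a. \tag{5.1}
$$

*Variance.* Let $P(t)=\mathbb Ew(t)w(t)^T$ and $\bar v(t)=\max_iP_{ii}(t)$. Given the losses, $w_i(t)$ is a convex combination of noises, so $\bar v(t)\le\sigma^2$.

The $i$th entry of $(K-\bar K)w$ is a sum over the neighbors $j$ of $i$. Its terms are $\frac aD(\phi_{ij}-p)w_j$ for $F_1$ and $\frac aD(\phi_{ij}-p)(w_j-w_i)$ for $F_2$. With $w=w(t-1)$, its second moment is at most $\kappa\bar v(t-1)$, where $\kappa=a^2\theta^2$ for $F_1$ and $\kappa=a^2$ for $F_2$. Our choices of $a$ give $\kappa\gamma\le\frac18+\frac14<\frac12$ in both cases.

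Different rows of the weights are independent, so
$$
P(t)\preceq\bar KP(t-1)\bar K+\big(\kappa\bar v(t-1)+\sigma^2\nu\big)I+\sigma^2\bar H^2 .
$$
Iterate this inequality and take diagonal entries. By (5.1), $\bar v:=\limsup_t\bar v(t)$ satisfies
$$
\bar v\le\gamma(\kappa\bar v+\sigma^2\nu)+\sigma^2\Big(\frac{2\mu}N+\frac{2\rho\nu}a\Big),\qquad\text{so}\qquad \bar v\le C\sigma^2\Big(\frac\mu N+\frac{\rho\mu^2}{na}\Big).
$$

*Choice of $\mu$.* Let $\chi=\theta+n/N$ for $F_1$ and $\chi=n/N$ for $F_2$. Substituting $a$ and adding the squared lag gives
$$
R_{\max}\le\frac{\sigma^2}n\Big[\frac{\delta^2}{\mu^2}+C\rho^2(\mu^2+\chi\mu)\Big].
$$
Both claims follow with $\mu=\frac14\min\{\delta^{1/2},(\delta^2/\chi)^{1/3}\}$. ∎

Theorems 4.1 and 5.1(i) together determine the optimal order.

**Corollary 5.2.** *Let $0\le q\le1/2$ and $0<\delta\le1$. On a regular graph, the infimum of $R_{\max}$ over contractive scheduled filters equals*
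$$
\frac{\sigma\Delta}{\sqrt n}+\Big(\frac{\sigma^2\Delta}{\min\{N,\,n/\theta\}}\Big)^{2/3},
$$
*up to factors that depend only on $\rho$. The same holds if one requires $\|K(t)\|\le\gamma_{\max}$ for some freely chosen $\gamma_{\max}<1$.*

**Remark 5.3.** Take $a=0$ and $\mu=\delta^{2/3}$, so that each node smooths the measurements it receives and ignores its neighbors' estimates. The variance is then asymptotically at most $\sigma^2\nu/\mu\le\sigma^2\mu/(np)$. For $q\le1/2$ this gives $R_{\max}\le3(\sigma^2/n)\delta^{2/3}$ on every regular graph. For $q>0$, exchanging estimates under contractivity can improve on this value by a factor of at most $Cq^{-2/3}$ with scheduled weights. With adaptive weights the factor is at most $C(q^{-4}(1+\ln(1/\delta)))^{2/3}$. For given $\delta$, neither factor depends on $N$ or $D$.

### 5.2 Comparison with the Threshold Estimator

The estimator of [1] imposes $\|K_i(t)\|^2\le\psi_i$. In [1, Section 4.3] the thresholds are computed once, for the loss-free graph. They satisfy
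$$
\sqrt{\psi_i}\sum_{j\in\mathcal B_i}\sqrt{\psi_j}\le\gamma_{\max}<1, \tag{5.2}
$$
where $\mathcal B_i$ is the set of nodes within two hops of $i$, including $i$. The next result also covers weights computed from covariances estimated on past data.

**Proposition 5.4.** *Suppose that all the sets $\mathcal B_i$ have the same size $n_2\ge3n$. Let a filter satisfy $\|K_i(t)\|^2\le\psi_i$ with fixed thresholds obeying (5.2). Suppose that its weights at time $t$ are determined by the losses and by the measurements before time $t$. Then, for every signal and every $t\ge1$,*
$$
\frac1N\,\mathbb E\|e(t)\|^2\ge\frac{\sigma^2}{48\,n}.
$$

*Proof.* Let $U=\{i:\psi_i>1/(2n)\}$. For $i\in U$, (5.2) gives $|\mathcal B_i\cap U|<2n$, so $|\mathcal B_i\setminus U|\ge n_2/3$. Counting the pairs in $U\times U^c$ at distance at most two gives $|U|\,n_2/3\le|U^c|\,n_2$. Hence $|U^c|\ge N/4$.

For $i\notin U$ we have $|K_i\mathbf 1|\le\sqrt{n\psi_i}\le2^{-1/2}$, so $m_i^2\ge1/12$. The noise $v(t)$ is independent of the current weights and of the past. By (3.2), $\mathbb Ee_i(t)^2\ge\sigma^2\mathbb E\|H_i(t)\|^2\ge\sigma^2/(12n)$. ∎

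**Example 5.5.** Consider the torus $\mathbb Z_k^3$ with $k\ge5$, for which $n=7$ and $n_2=25$. Let $0<\delta\le q\le1/2$ and $N\ge\delta^{-1/2}$. Our results give the following.

| Filter | Error divided by $\sigma^2$ |
|---|---|
| Fixed thresholds of [1], $R_{\rm av}$ | at least $1/336$ |
| Best contractive scheduled filter, $R_{\max}$ | of exact order $q^{1/3}\delta^{2/3}$ |
| Any contractive adaptive filter, $R_{\rm av}$ | at least $c\,q^{8/3}\delta^{2/3}(1+\ln(1/\delta))^{-2/3}$ |
| $F_2$, $R_{\max}$ | at most $C\delta$ |

Fix $q$ and let $\delta\to0$. The estimator of [1] can be improved by an unbounded factor within its own stability condition. Under that condition, however, adaptive filters cannot pass the exponent $2/3$ of an isolated sensor. Changing the norm in the condition gives exponent $1$.

## 6 Conclusions and Future Work

We determined the optimal order of the worst-node tracking error for scheduled filters that contract in the Euclidean norm under every loss pattern. The result holds on regular expanders and three-dimensional tori, for slow signals and $q\le1/2$. The lower bound holds on every network. A weaker form of it holds for weights that use the entire loss history.

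The cost comes from demanding contraction on every pattern. The filter $F_2$ satisfies $\|\mathbb EK(t)\|=1-\mu$, and the proof of [1, Proposition 3.1] uses its contraction hypothesis only to bound this norm. One-way losses are also essential to our argument, since on symmetric patterns $F_2$ is symmetric and therefore contractive.

Three questions remain open. We do not know the optimal dependence on $q$ for adaptive weights, or whether the logarithm in Theorem 4.3 is necessary. Theorems 4.1 and 4.3 do not cover weights that depend on the measured values. Finally, our upper and lower bounds differ on graphs where $\rho$ is unbounded, such as rings and two-dimensional tori.
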